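\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\db}{\overline{d}}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}

\title{A Short Proof of Identification in Insurance Models with Multidimensional Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the identification theorem of Aryal, Perrigne and Vuong (2016) for insurees with CARA utility, Poisson accidents, and privately known risk and risk aversion. One counting identity, valid in all four of their data scenarios, recovers the damage distribution and the joint law of risk and coverage choice. Risk aversion then follows from the insurer's first-order conditions when there is a continuum of coverages, and from an exclusion restriction and a support condition when there are two. With two coverages and damages truncated at the deductible, the probability of a damage below the lowest deductible must be known, as in the original theorem, and the damage distribution is recovered only above that deductible.

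\medskip\noindent
Keywords: Insurance, Identification, Risk Aversion, Factorial Moments.
\end{abstract}

\section{Introduction}

In the classical theory of insurance markets, due to Rothschild and Stiglitz (1976) and Stiglitz (1977), buyers differ only in risk. Finkelstein and McGarry (2006) and Cohen and Einav (2007) document that they also differ in risk aversion. A purchase of generous coverage can then have two explanations, and one must ask whether data can tell them apart.

Aryal, Perrigne and Vuong (2016), hereafter APV, answer this question for CARA utility, Poisson accidents, and damages independent of types. The unknowns are the joint distribution $F$ of risk and risk aversion and the damage distribution $H$, both nonparametric with compact support. Their theorem consists of four propositions, one for each cell below.

\begin{center}
\begin{tabular}{l|cc}
 & All accidents & Only damages above\\
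 & observed & the deductible observed\\ \hline
Continuum of coverages & Case 1 & Case 2\\
Two coverages & Case 3 & Case 4
\end{tabular}
\end{center}

\noindent
In Cases 1 and 2, $(F,H)$ is identified if the coverages solve a monopolist's first-order conditions. In Case 3, it is identified under an exclusion restriction and a support condition. In Case 4, these two conditions identify $F$, and $H$ above the lowest deductible, up to the probability of a damage below that deductible.

APV take the cases in turn, by means of five computations with conditional moment generating functions. The most recent proof that I know is in Aryal, Perrigne, Vuong and Xu (2025), whose main text treats Case 3 by the same three steps as APV.\footnote{That article leaves truncation to an online appendix, which I have not seen.}

The proof below rests on two observations. First, among insurees whose deductible is \emph{at most} $d$, every damage above $d$ is reported. Counting those damages gives one identity that holds in all four cases and yields both $H$ and the joint law of risk and deductible. Truncation therefore needs no separate treatment, and no conditional distributions have to be reassembled. Second, in suitable variables the monopolist's condition is an exact derivative, from which risk aversion can be read off.

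Several ingredients are borrowed. The identifiability of Poisson mixtures and its link with the moment problem go back to Feller (1943) and Teicher (1960). Both papers of Aryal et al.\ mention the moment problem in a footnote and, as I recall, the later one uses factorial moments for estimation. The economic strategy is APV's. They learn risk from claim counts, invert a first-order condition in the manner of Guerre, Perrigne and Vuong (2000), and trace out a distribution with an excluded variable in the manner of Matzkin (1992) and Lewbel (2000). My contribution is a shorter route, which invokes none of their lemmas.

Section 2 sets out the model and Section 3 proves the counting identity. Sections 4 and 5 complete the proof for a continuum of coverages and for two coverages. Section 6 compares the proofs and discusses the assumptions, and Section 7 concludes. Two complements are proved in the Appendix.

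\section{The Insurance Model}

An insuree has observed characteristics $X$ and a private type $(\theta,a)$, where $\theta$ is risk and $a$ is risk aversion. Wealth $w$ is a function of $X$, and the utility of final wealth $c$ is $-e^{-ac}$. The following assumption is implied by APV's Definitions 1 and 2 and their Assumption A3.

\medskip\noindent
{\bf Assumption A1:} {\em For each $x$ in the support of $X$, conditionally on $X=x$:

\noindent
(i) $(\theta,a)$ has a positive density on its support $\Theta(x)\times{\cal A}(x)=[\underline{\theta},\overline{\theta}]\times[\underline{a},\overline{a}]\subset(0,\infty)^2$.

\noindent
(ii) Given $(\theta,a)$, the number $J$ of accidents is Poisson with mean $\theta$.

\noindent
(iii) Given $(\theta,a,J)$, the damages $D_1,\ldots,D_J$ are i.i.d.\ with a c.d.f.\ $H(\cdot|x)$ that has a positive density on its support $[0,\db(x)]$.}

\medskip
I write $\Hb=1-H$ and omit $x$ when it is fixed. A coverage is a premium $t$ and a deductible $d$ per accident. By A1, its expected utility is $-\exp\{-a(w-t)+\theta(\E[e^{a\min(D,d)}]-1)\}$, so its certainty equivalent is
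\begin{equation}\label{ce}
w-t-\theta\int_0^d e^{ay}\,\Hb(y)\,{\rm d}y .
\end{equation}

Each insuree holds a coverage $(T,\Delta)$. In the settings of Sections 4 and 5, it is a function of $(\theta,a,X)$, and $\Delta<\db$ almost surely. \emph{Complete data} record $(T,\Delta)$ and all damages. \emph{Truncated data} record $(T,\Delta)$ and the damages above $\Delta$. As in APV, the analyst knows the law of the data given $X=x$ for every $x$. An object is \emph{identified} if all admissible structures $(F,H)$ generating that law agree on it.

\section{Identification of Risk and Damages}

Fix $x$. Let $N_y$ be the number of an insuree's accidents with damage above $y$. Write $(N)_n=N(N-1)\cdots(N-n+1)$, with $(N)_0=1$. Since $(N_y)_n$ counts the ordered $n$-tuples of distinct accidents whose damages all exceed $y$,
\[
\E[(N_y)_n\,|\,\theta,a]=\E[(J)_n\,|\,\theta]\;\Hb(y)^n=\theta^n\,\Hb(y)^n .
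\]
The deductible is a function of the type, so
\begin{equation}\label{key}
m_n(d,y)\equiv\E\big[(N_y)_n\,\one(\Delta\le d)\big]=\Hb(y)^n\,\E\big[\theta^n\,\one(\Delta\le d)\big].
\end{equation}
\emph{For $d\le y$ the left side is known even from truncated data}, because every damage that it counts exceeds the insuree's deductible.

Let $d_0$ be the lowest point of the support of $\Delta$, and suppose that $H(d_0)$ is known. Taking $n=1$ in (\ref{key}) gives
\[
\Hb(y)=\Hb(d_0)\,\lim_{d\downarrow d_0}\frac{m_1(d,y)}{m_1(d,d)}\qquad\text{for } y>d_0,
\]
where the denominator is positive for $d_0<d<\db$. Thus $H$ is known on $[d_0,\db]$.

Next take $y=d\in[d_0,\db)$. The known numbers $m_n(d,d)/\Hb(d)^n$, $n\ge0$, are the moments of the measure $\Pr[\theta\in\cdot\,,\,\Delta\le d]$. Two finite measures with compact supports and equal moments coincide, because polynomials are dense in the continuous functions on a compact interval. Letting $d$ vary proves the following lemma.

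\medskip\noindent
{\bf Lemma 1:} {\em Let A1 hold, and let $\Delta$ be a function of the type with $\Delta<\db$ almost surely. Truncated data and the number $H(d_0)$ identify $H$ on $[d_0,\db]$ and the joint law of $(\theta,\Delta)$.}

\medskip
Complete data contain the truncated data and also reveal all of $H$, which is the law of $D_1$ given $J\ge1$. Cases 1 and 3 thus require no argument of their own. Only risk aversion remains to be found.

\section{Identification under a Continuum of Coverages}

Keep $x$ fixed. By (\ref{ce}), the certainty equivalent of remaining uninsured is
\[
S=w-\theta\,\psi(a),\qquad\text{where }\ \psi(a)=\int_0^{\db}e^{ay}\,\Hb(y)\,{\rm d}y
\]
is positive and strictly increasing. Let $K$ and $k$ be the c.d.f.\ and density of $S$, and let $[\us,\os]$ be its support. The value $\us$ is attained only by the type $(\overline{\theta},\overline{a})$.

Following Landsberger and Meilijson (1999), APV let the insurer assign a distinct coverage $(t(s),\delta(s))$ to each value $s$ of $S$. The local incentive constraint at $s$ is that of a marginal type $(\vartheta(s),\alpha(s))$ with $\vartheta(s)\psi(\alpha(s))=w-s$. Put
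\[
\eta(s,y)=\big[\vartheta(s)\,e^{\alpha(s)y}\,\Hb(y)\big]^{-1}.
\]

\noindent
{\bf Assumption A2:} {\em $(T,\Delta)=(t(S),\delta(S))$, where $\delta:[\us,\os]\to[0,\db]$ is one-to-one, and $\alpha(\us)=\overline{a}$. The functions $t,\delta,\alpha$ are continuous on $[\us,\os]$ and locally absolutely continuous in its interior. For almost every $s$,
\begin{equation}\label{foc}
\eta\;\E[\theta|S=s]\;\Hb(\delta)+\frac{K}{k}\,\frac{\partial\log\eta}{\partial s}=1,
\qquad \delta'=-\eta\,t',
\end{equation}
where $\eta$ and its partial derivative are evaluated at $(s,\delta(s))$.}

\medskip
Equations (\ref{foc}) are APV's (11) and (12), which express optimality in their Section 3.\footnote{The bracket in their (11) is the total derivative of $\eta$ less the part due to $\delta$, that is, $\partial\eta/\partial s$. APV leave smoothness implicit, and their proof differentiates the premium twice.} Define
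\[
q(s)=\vartheta(s)\,e^{\alpha(s)\delta(s)},\qquad M(s)=\E[\theta\,\one(S\le s)].
\]
Then $\eta\Hb(\delta)=1/q$, $\;\partial\log\eta/\partial s=\alpha\delta'-q'/q$ and $M'=k\,\E[\theta|S=s]$. Multiplied by $kq$, the first equation in (\ref{foc}) reads $M'+\alpha Kq\delta'-Kq'=kq$. Hence (\ref{foc}) says that
\begin{equation}\label{exact}
(Kq-M)'=\alpha Kq\,\delta',\qquad t'=-q\,\Hb(\delta)\,\delta'.
\end{equation}

I first show that $d_0=0$. Being continuous and one-to-one, $\delta$ is monotone. Integrating the first equation in (\ref{exact}) from $\us$, where $K=M=0$, and dividing by $K(s)$ gives
\[
\big|\,q(s)-\E[\theta|S\le s]\,\big|\le\max|\alpha q|\cdot|\delta(s)-\delta(\us)|.
\]
As $s\downarrow\us$, the set $\{S\le s\}$ shrinks to the type $(\overline{\theta},\overline{a})$, so $q(\us)=\overline{\theta}$. By definition, $q(\us)=\overline{\theta}e^{\overline{a}\delta(\us)}$. Hence $\delta(\us)=0$, $\delta$ is increasing, and $H(d_0)=H(0)=0$. Lemma 1 now identifies $H$, hence $\psi$, and the law of $(\theta,\Delta)$.

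Next regard $t,K,M,q,\alpha$ as functions of the deductible $y=\delta(s)$. The first three are known, since $t$ is the observed premium, $K=\Pr[\Delta\le y]$ and $M=\E[\theta\,\one(\Delta\le y)]$. By (\ref{exact}), $t$ and $Kq-M$ are indefinite integrals in $y$ of the continuous functions $-q\Hb$ and $\alpha Kq$. So the other two are given on $(0,\delta(\os))$ by
\[
q=-\frac{1}{\Hb}\,\frac{{\rm d}t}{{\rm d}y},\qquad
\alpha=\frac{1}{Kq}\,\frac{{\rm d}(Kq-M)}{{\rm d}y}.
\]
Finally, an insuree has the same $S$ as the marginal type with the same deductible. That is, $\theta\psi(a)=\vartheta\psi(\alpha)$, or
\[
a=\psi^{-1}\!\left(\frac{q(\Delta)\,e^{-\alpha(\Delta)\Delta}\,\psi(\alpha(\Delta))}{\theta}\right).
\]
Thus $(\theta,a)$ is a known function of $(\theta,\Delta)$, whose law is known. This settles Cases 1 and 2.

\medskip\noindent
{\bf Proposition 1:} {\em Under A1 and A2, $(F,H)$ is identified, whether the data are complete or truncated.}

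\section{Identification under Two Coverages}

Now each insuree takes the better of two coverages $(t_1(x),d_1(x))$ and $(t_2(x),d_2(x))$, with $t_1<t_2$ and $0\le d_2<d_1<\db$. These terms are observed and need not be optimal for the insurer. By (\ref{ce}), and apart from ties, which have probability zero, coverage 1 is chosen if and only if
\[
\theta\int_{d_2(x)}^{d_1(x)}e^{ay}\,\Hb(y|x)\,{\rm d}y\le t_2(x)-t_1(x).
\]
The integral increases strictly and continuously from $0$ to $\infty$ as $a$ runs over the real line. The condition therefore reads $a\le a^*(\theta,x)$, for a frontier $a^*$ that is continuous in $\theta$.

Split $X$ as $(V,Z)$. The next assumption is APV's A4, except that part (ii) is required only of interior types.

\medskip\noindent
{\bf Assumption A3:} {\em (i) The c.d.f.\ of $a$ given $\theta$ and $X=(v,z)$ is a function $\Phi(\cdot|\theta,v)$ that does not depend on $z$.

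\noindent
(ii) For each $x=(v,z)$ and each $(\theta,a)$ interior to $\Theta(x)\times{\cal A}(x)$, there is an $x'=(v,z')$ in the support of $X$ with $\theta\in\Theta(x')$ and $a^*(\theta,x')=a$.}

\medskip
By A3-(i),
\begin{equation}\label{choice}
\Pr[\Delta=d_1(x)\,|\,\theta,X=x]=\Phi\big(a^*(\theta,x)\,|\,\theta,v\big),\qquad\theta\in\Theta(x).
\end{equation}
When the type density is continuous, as in APV's Assumption A1, the right side is continuous in $\theta$, so (\ref{choice}) can be read at each $\theta$. I read it so here. The Appendix shows that continuity is not needed.

Consider two structures that generate the same truncated data and have the same $H(d_0(x)|x)$ for all $x$. By Lemma 1, they share the law of $\theta$ given $x$ and the left side of (\ref{choice}). Fix $x$ and an interior type $(\theta,a)$ of the first structure, and take $x'$ from A3-(ii). Since ${\cal A}(x')={\cal A}(x)$ by A3-(i), a positive mass of types lies above the frontier at $x'$. They buy coverage 2, so $d_0(x')=d_2(x')$. By Lemma 1 again, the structures share $H(\cdot|x')$ above $d_2(x')$, and hence the frontier at $x'$.

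Equation (\ref{choice}) at $x'$ now shows that they share $\Phi(a|\theta,v)$. Their conditional c.d.f.s thus agree on the interval over which the first rises from $0$ to $1$, and so everywhere. Together with the law of $\theta$, this determines $F(\cdot,\cdot|x)$ and settles Cases 3 and 4.

\medskip\noindent
{\bf Proposition 2:} {\em Let two coverages be offered, and let A1 and A3 hold. Complete data identify $(F,H)$. Truncated data and the function $x\mapsto H(d_0(x)|x)$ identify $F$, and identify $H(\cdot|x)$ on $[d_0(x),\db(x)]$ for every $x$.}

\medskip
APV take both coverages to have buyers. Then $d_0=d_2$, and the last statement is their Proposition 4. The qualification in it cannot be removed. This is their Lemma 5, reproved in the Appendix for completeness.

\medskip\noindent
{\bf Lemma 2:} {\em In the setting of Proposition 2, if $d_2(\cdot)>0$, then truncated data do not identify $H(d_2(x)|x)$ at any $x$.}

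\section{Discussion}

{\sc Comparison with the Earlier Proofs}

Identity (\ref{key}) replaces all five generating function computations in APV, namely their (19), (20), (22) and the two in their Section 4.1. Because it delivers a joint law, the steps that combined those computations also disappear: Bayes' rule in Cases 3 and 4, and the ratio of truncated densities and the rescaled risk variable in Case 4. In Case 2, it avoids conditioning on the buyers of full insurance, who have probability zero. For the continuum, (\ref{exact}) replaces a calculation involving the hazard rate of damages, the density of deductibles and the second derivative of the premium. The final use of A3 in Section 5 is the same as in APV.

\bigskip\noindent
{\sc The Scope of Assumption A2}

Like APV's identification argument, Proposition 1 takes (\ref{foc}) as a hypothesis. It does not assert that such a schedule exists. Two natural changes to the model are easy to accommodate.

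First, Armstrong (1996) suggests that a monopolist will exclude some types. Suppose that only those with $S\le s^*$ are served and that A2 holds on $[\us,s^*]$. Conditioning on participation multiplies $K$ and $M$ by the same constant. Sections 3 and 4 then identify $H$ and the distribution of types among the insured.

Second, (\ref{foc}) imposes the insuree's first-order condition
\begin{equation}\label{own}
-\frac{{\rm d}t}{{\rm d}y}(\Delta)=\theta\,e^{a\Delta}\,\Hb(\Delta)
\end{equation}
only on the marginal type. It cannot hold along a whole level curve of $S$. On such a curve, $\theta e^{a\Delta}$ is proportional to $e^{a\Delta}/\psi(a)$, which is not constant because $\log\psi$ is strictly convex by the Cauchy--Schwarz inequality. This is why Section 4 does not use (\ref{own}) for the other types. One may instead drop pooling on $S$ and assume that each insuree chooses an interior optimum from an observed differentiable schedule. Then (\ref{own}) itself gives $a$ as a function of $(\theta,\Delta)$, and Lemma 1 identifies $F$ given $H(d_0)$, with no condition on the insurer's behavior.

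\section{Conclusion}

The four data scenarios share one statistical step. Once the probability of a damage below the lowest deductible is known, the factorial moments of claim counts give the same information on risk and coverage as if risk were observed. The scenarios differ only in whether that probability is available, and in how coverage choices reveal risk aversion.

\bigskip
\begin{center}{\bf Appendix}\end{center}

\small
\noindent
{\bf Proposition 2 without Continuity of the Density:} In general, (\ref{choice}) holds for almost every $\theta$ at each $x$. Let $\Phi$ and $\tilde\Phi$ belong to the two structures of Section 5, and suppose that their type distributions differ at $x$. Both c.d.f.s are continuous in $a$ for almost every $\theta$. For a set of $\theta$ of positive measure, they therefore differ throughout some closed interval with distinct rational endpoints in the interior of ${\cal A}(x)$, the support under the first structure. By countability, there are one such interval $I$ and a set $B$ of positive measure in the interior of $\Theta(x)$ such that $\Phi\ne\tilde\Phi$ and $\Phi<1$ on $B\times I$.

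By Lebesgue's density theorem, $B$ has a point $\theta_0$ of density one. Apply A3-(ii) to $\theta_0$ and the midpoint of $I$ to obtain $x'$. The nondegenerate interval $\Theta(x')$ contains $\theta_0$, and $a^*(\cdot,x')$ is continuous. Hence the set of $\theta\in B\cap\Theta(x')$ with $a^*(\theta,x')\in I$ has positive measure. Since $\Phi<1$ there, coverage 2 has buyers at $x'$, and the structures share the frontier at $x'$. Since $\Phi\ne\tilde\Phi$ there, their choice probabilities (\ref{choice}) differ on a set of positive measure, contrary to Lemma 1. $\Box$

\medskip\noindent
{\bf Proof of Lemma 2:} The construction is APV's rescaling. For a constant $\kappa>1$, replace $\theta$ by $\kappa\theta$ and $H$ by $H/\kappa+(1-1/\kappa)U$, where $U$ is the uniform c.d.f.\ on $[0,d_2(x)]$. This divides $\Hb(y|x)$ by $\kappa$ for $y\ge d_2(x)$. So it changes $H(d_2(x)|x)$ but preserves each insuree's function $y\mapsto\theta\Hb(y|x)$ on $[d_2(x),\db(x)]$. That function and $a$ determine the choice of coverage, and A1 and A3 continue to hold. The function also determines the law of the claims: their number is Poisson with mean $\theta\Hb(\Delta|x)$, and their sizes are i.i.d.\ with survival function $\Hb(y|x)/\Hb(\Delta|x)$ for $y\ge\Delta$. Hence the law of the truncated data is unchanged. $\Box$

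\normalsize
\bigskip
\begin{center}{\bf References}\end{center}

\noindent
{\bf Armstrong, M.} (1996): ``Multiproduct Nonlinear Pricing,'' {\em Econometrica}, 64, 51--75.

\smallskip\noindent
{\bf Aryal, G., I. Perrigne} and {\bf Q. Vuong} (2016): ``Identification of Insurance Models with Multidimensional Screening,'' arXiv:1508.02919, first posted August 2015.

\smallskip\noindent
{\bf Aryal, G., I. Perrigne, Q. Vuong} and {\bf H. Xu} (2025): ``Econometrics of Insurance with Multidimensional Types,'' {\em Quantitative Economics}, 16, 267--294; arXiv:2410.08416.

\smallskip\noindent
{\bf Cohen, A.} and {\bf L. Einav} (2007): ``Estimating Risk Preferences from Deductible Choice,'' {\em American Economic Review}, 97, 745--788.

\smallskip\noindent
{\bf Feller, W.} (1943): ``On a General Class of `Contagious' Distributions,'' {\em Annals of Mathematical Statistics}, 14, 389--400.

\smallskip\noindent
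{\bf Finkelstein, A.} and {\bf K. McGarry} (2006): ``Multiple Dimensions of Private Information: Evidence from the Long-Term Care Insurance Market,'' {\em American Economic Review}, 96, 938--958.

\smallskip\noindent
{\bf Guerre, E., I. Perrigne} and {\bf Q. Vuong} (2000): ``Optimal Nonparametric Estimation of First-Price Auctions,'' {\em Econometrica}, 68, 525--574.

\smallskip\noindent
{\bf Landsberger, M.} and {\bf I. Meilijson} (1999): ``A General Model of Insurance under Adverse Selection,'' {\em Economic Theory}, 14, 331--352.

\smallskip\noindent
{\bf Lewbel, A.} (2000): ``Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables,'' {\em Journal of Econometrics}, 97, 145--177.

\smallskip\noindent
{\bf Matzkin, R.} (1992): ``Nonparametric and Distribution-Free Estimation of the Binary Threshold Crossing and the Binary Choice Models,'' {\em Econometrica}, 60, 239--270.

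\smallskip\noindent
{\bf Rothschild, M.} and {\bf J. Stiglitz} (1976): ``Equilibrium in Competitive Insurance Markets: An Essay on the Economics of Imperfect Information,'' {\em Quarterly Journal of Economics}, 90, 629--649.

\smallskip\noindent
{\bf Stiglitz, J.} (1977): ``Monopoly, Non-linear Pricing and Imperfect Information: The Insurance Market,'' {\em Review of Economic Studies}, 44, 407--430.

\smallskip\noindent
{\bf Teicher, H.} (1960): ``On the Mixture of Distributions,'' {\em Annals of Mathematical Statistics}, 31, 55--73.

\end{document}
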